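# The price of tuning large precision matrix estimators in the operator norm

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how closely a data-driven choice among $M$ estimators of a $p\times p$ precision matrix can imitate the oracle choice in the operator norm. The data are $n$ independent centred Gaussian vectors, the candidates are arbitrary but independent of these data, and the condition number is at most $\kappa$. We assume that $m=\min(n,|p-n|)$ exceeds an absolute constant and that $\log(3M)\le\sqrt m$. Allowing a remainder equal to a small fraction of the norm of the precision matrix, we find the order of the best possible leading constant in an oracle inequality. It is at most 3 if $p<n$. Its order is $1+\sqrt{\kappa(p-n)/p}\,/\log(p-n)$ if $n<p<2n$, and $1+\sqrt\kappa\,(1-\log n/\log p)$ if $p\ge 2n$. One selection rule attains these orders without knowing $\kappa$. For $2n\le p\le e^{cn}$, the lower bound holds even against the oracle-tuned NOVELIST estimator. In standard factor and long-memory models with $p\ge2n$ and $p=O(n)$, the constant of our rule tends to 3, although $\kappa$ diverges.

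**Keywords** precision matrix · oracle inequality · tuning parameter · condition number · minimax lower bound · high dimensionality.

## 1 Introduction

Portfolio selection, discriminant analysis and graphical modelling all use a covariance matrix $\Sigma$ through its inverse, the precision matrix $\Omega$. When the dimension $p$ is comparable to the sample size $n$, or larger, an estimator of $\Omega$ has to be regularised. Common devices include shrinkage (Ledoit & Wolf, 2004), thresholding (Bickel & Levina, 2008), $\ell_1$ methods (Friedman et al., 2008) and factor modelling (Fan et al., 2013). The user must choose a method and its tuning parameters. The natural benchmark is the oracle, which makes this choice knowing $\Omega$.

Existing guarantees for such choices fall into two main groups. The first concerns the Frobenius norm, in which differences of losses for $\Sigma$ can be estimated without bias. Bickel & Levina (2008) and Boileau et al. (2023) justify cross-validation in this way. The second group concerns the operator norm, but fixes a structural class and compares a procedure with the minimax rate on that class. Examples are Cai et al. (2016) for sparse precision matrices, Liu & Ren (2020) for bandable Cholesky factors, and Huang, Ing & Tsay (2026) for bandable and Toeplitz matrices. Fang et al. (2016) study operator-norm cross-validation by simulation. We know of no earlier operator-norm oracle inequality for arbitrary precision matrix estimators, and of no corresponding lower bound.

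The NOVELIST estimator of Huang & Fryzlewicz (2019) shows why one is needed. It is a weighted average of the sample correlation matrix and its thresholded version, and its ability to handle both sparse and non-sparse truths rests on the choice of two parameters. With oracle parameters, its inverse performs very well in the operator norm. Its authors report, however, that cross-validation loses much of this advantage for large precision matrices under factor and long-memory models, and they resort to fixed parameter values found by experiment. This raises a basic question. Is the criterion at fault, or is the oracle out of reach?

We answer this question for Gaussian data, when $n$ and $|p-n|$ exceed an absolute constant and the number of candidates is not too large. If $p<n$, the oracle can be matched within a factor of 3. If $p>n$, no finite factor is possible without a restriction on $\Sigma$, even for two diagonal candidates. Under a bound $\kappa$ on the condition number, the best factor has order $1+\sqrt\kappa\,\Lambda$, for an explicit $\Lambda=\Lambda(n,p)$. The lower bound applies to all estimators, including those that combine or ignore the candidates. For $2n\le p\le e^{cn}$ it also holds with NOVELIST as the candidate family. On the other hand, for $p\ge2n$ of the same order as $n$, the factor and long-memory models above are not hard instances: there, a different criterion achieves the constant $3+o(1)$.

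Several of our tools have earlier sources. Selection by pairwise comparisons, with its factor 3, comes from density estimation (Yatracos, 1985; Devroye & Lugosi, 2001; Mahalanabis & Štefankovič, 2008). In that problem, improper estimators attain the factor 2 (Bousquet et al., 2019; Kale et al., 2026). Our comparisons need estimates of quadratic forms in $\Omega$, a task closely related to estimating a residual variance under an unknown design covariance. Verzelen & Gassiat (2018) prove an impossibility result for the latter. Kong & Valiant (2018) introduce a degree-$k$ polynomial method with bias of order $k^{-2}$, and prove matching lower bounds for each fixed $k$. This is the closest earlier work, and the source of our approximation idea. Its constants grow rapidly with $k$, whereas we need bounds that are uniform up to $k\asymp\log n$ and down to $p-n=O(1)$. Hong et al. (2026) and Lu (2026) study related functionals for $p>n$. Our contribution is the solution of the tuning problem, and we prove the estimates that it requires directly.

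Section 2 defines the selection rule and states the upper and lower bounds. Section 3 treats NOVELIST, and Section 4 discusses the limits of the results. All proofs are in the Appendix.

## 2 Method, motivation and properties

### 2.1 Notation and method

The rows of the $n\times p$ matrix $\mathbf X$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\Omega=\Sigma^{-1}$. We write $\|\cdot\|$ for the operator or Euclidean norm, and $\kappa(\Sigma)=\|\Sigma\|\,\|\Omega\|$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

The candidates $A_1,\dots,A_M$, $M\ge2$, are fixed symmetric matrices. Estimators computed from a separate training sample are covered by conditioning on that sample. The oracle error is
$$r=\min_{j}\|A_j-\Omega\|.$$

Let $m=\min(n,|p-n|)$. For $p>n$, define
$$d=m+p-n,\qquad \theta=\frac dp,\qquad L=\frac{\log d}{\log(d/m)},\qquad \Lambda=\frac{\sqrt\theta}{L},$$
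and put $\Lambda=0$ for $p<n$. Explicitly,
$$\Lambda=\begin{cases}0,& p<n,\\[3pt] \dfrac{\sqrt{2(p-n)/p}}{\log_2\{2(p-n)\}},& n<p<2n,\\[9pt] 1-\dfrac{\log n}{\log p},& p\ge2n.\end{cases}\tag{1}$$
For $p>n$ we have $d/m=\max(2,p/n)$, $(d/m)^{L-1}=m$ and $1\le L\le\log_2(2m)$.

Fix $\alpha\in(0,1/2]$ and let $t=\log(M/\alpha)$. The selection rule is as follows.

**Comparison step.** For each unordered pair $\{i,j\}$, take a unit vector $v_{ij}$ with $|v_{ij}^T(A_i-A_j)v_{ij}|=\|A_i-A_j\|$. Compute the estimate $\hat q_{ij}$ of $v_{ij}^T\Omega v_{ij}$ defined below.

**Selection step.** Let $\hat\jmath$ minimise
$$\mathrm{Err}(j)=\max_{i\ne j}\,|v_{ij}^TA_jv_{ij}-\hat q_{ij}|.$$

To define $\hat q_{ij}$, write $v=v_{ij}$. If $p<n$, set $\hat q_{ij}=(n-p+1)\,v^T(\mathbf X^T\mathbf X)^{-1}v$. If $p>n$, proceed in three stages.

1. Let $H$ be the span of $v$ and an independent, uniformly random $(d-1)$-dimensional subspace of $v^\perp$. Let the columns of $U$ and $U_\perp$ be orthonormal bases of $H$ and $H^\perp$. Let the $m$ columns of $O$ be an orthonormal basis of the orthogonal complement of the column space of $\mathbf XU_\perp$. Put
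$$Z=O^T\mathbf XU,\qquad \bar v=U^Tv,\qquad E=\mathrm{span}(\bar v,\,U^TA_iv,\,U^TA_jv).$$
If $p\ge2n$, then $H=\mathbb R^p$ and we can take $Z=\mathbf X$.

2. Let $\hat\zeta=\mathrm{tr}(ZZ^T)/m$, let $z_0$ be the integer power of two in $[8\hat\zeta,16\hat\zeta)$, and let $J=\lceil L\rceil$. For $l=1,\dots,J$, put
$$z_l=z_0\Big(1+\frac{l-1}J\Big),\qquad \nu_l=\frac1{\mathrm{tr}(ZZ^T+z_lI)^{-1}},\qquad F_l(b)=b^TZ^T(ZZ^T+z_lI)^{-1}Zb.$$

3. Call $\omega\in\mathbb R^J$ *admissible* if $\sum_l\omega_l=1$ and
$$\phi_\omega(s)=\sum_l\frac{\omega_l\nu_l}{\nu_l+s}\ge0\quad\text{for all }s\ge0.$$
Let $\epsilon_l=C_0\sqrt{(t+l)/m}$, where $C_0$ is a sufficiently large absolute constant. Define $\hat q_{ij}$ as the positive part of the supremum, over $w\in E$ and admissible $\omega$, of
$$2\bar v^Tw+\sum_{l=1}^J\frac{\omega_l-(\omega_l+2\epsilon_l|\omega_l|)\,F_l(\bar v+\nu_lw)}{\nu_l}.\tag{2}$$

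The rule uses no information about $\Sigma$ or $r$.

### 2.2 Motivation: link to ridge regression

If the target were $\Sigma$, we could take $\hat q_{ij}=\|\mathbf Xv_{ij}\|^2/n$. The classical argument in Lemma 1 below would then give the factor 3 for every $p$ and every condition number.

For the inverse, we have instead $v^T\Omega v=\max_u(2v^Tu-u^T\Sigma u)$. A candidate with error $r$ suggests the point $u=A_jv$, at which the maximum is missed by up to $\|\Sigma\|r^2$. Since
$$\min(\|\Sigma\|r^2,\|\Omega\|)\le\sqrt{\kappa(\Sigma)}\,r,$$
the square root of the condition number appears. The issue is how much of this shortfall the data can recover.

Stage 1 regresses out $p-d$ random directions. It leaves $m$ observations with covariance $S=(U^T\Omega U)^{-1}$, and it reduces the squared error of the suggested point by a factor of order $\theta$. The rest of the construction uses ridge regression centred at a point $w$. Write
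$$F^\nu(b)=b^TS(S+\nu I)^{-1}b,\qquad \beta=w-S^{-1}\bar v.$$
Completing the square, first in $u$ and then in $u-S^{-1}\bar v$, gives
$$\begin{aligned}\max_u\{2\bar v^Tu-u^TSu-\nu\|u-w\|^2\}&=2\bar v^Tw+\frac{1-F^\nu(\bar v+\nu w)}{\nu}\\&=v^T\Omega v-\beta^T\nu S(S+\nu I)^{-1}\beta.\end{aligned}\tag{3}$$
The statistic $F_l$ estimates $F^{\nu_l}$. The weights $\omega$ extrapolate (3) towards $\nu=0$, which reduces the shortfall by a further factor of order $L^{-2}$. The total gain is $\theta/L^2=\Lambda^2$, and Theorem 2 shows that nothing more can be gained.

### 2.3 Properties of the selection rule

*2.3.1 Upper and lower bounds.* Throughout, $m_0$ is a sufficiently large absolute constant. Let
$$K=\min\{\|\Sigma\|,\ \mathrm{tr}(\Sigma)/m\},$$
so that $K\|\Omega\|\le\kappa(\Sigma)$.

**Theorem 1** *Suppose that $m\ge m_0$ and $t=\log(M/\alpha)\le\sqrt m$. For every positive-definite $\Sigma$, with probability at least $1-\alpha$, both*
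$$\|A_{\hat\jmath}-\Omega\|\le\Big(3+C\Lambda\sqrt{K\|\Omega\|}\Big)\,r+C\|\Omega\|\sqrt{t/m}\tag{4}$$
*and*
$$\|A_{\hat\jmath}-\Omega\|\le3r+C\Lambda^2Kr^2+C\|\Omega\|\,m^{-1/8}.\tag{5}$$

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Suppose that $p>n$, $m\ge m_0$, $0<\rho\le1$ and $\kappa\Lambda^2\rho\ge C$. Then there are two diagonal positive-definite candidates such that, for every possibly randomised estimator $\hat\Omega$, some $\Sigma$ satisfies $\kappa(\Sigma)\le\kappa$, $r\le\rho\|\Omega\|$ and*
$$P\Big\{\|\hat\Omega-\Omega\|\ge\tfrac1{16}\min(1,\,c\kappa\Lambda^2\rho^2)\,\|\Omega\|\Big\}\ge0.4.\tag{6}$$

Thus the quadratic term in (5) is unavoidable whenever it dominates the other two terms and does not exceed $\|\Omega\|$.

Define the *price of tuning* $\mathcal P(n,p,\kappa,M)$ as the infimum of all $x\ge1$ with the following property. For every set of $M$ candidates, there is an estimator $\hat\Omega$ such that
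$$P\{\|\hat\Omega-\Omega\|\le xr+\|\Omega\|/32\}\ge2/3\qquad\text{whenever }\kappa(\Sigma)\le\kappa.$$
The remainder allowed here is much larger than the one in (4), which only strengthens the lower bound.

**Corollary 1** *If $m\ge m_0$, $\kappa\ge1$, $M\ge2$ and $\log(3M)\le\sqrt m$, then*
$$c\,(1+\sqrt\kappa\,\Lambda)\le\mathcal P(n,p,\kappa,M)\le3+C\sqrt\kappa\,\Lambda.\tag{7}$$

*2.3.2 The price in particular regimes.* The following scenarios assume the conditions of Corollary 1.

**Scenario 1** *$p<n$.*

The price is at most 3, however ill-conditioned $\Sigma$ is.

**Scenario 2** *$n<p<2n$.*

The price has order $1+\sqrt{\kappa(p-n)/p}\,/\log(p-n)$. With $\kappa$ unrestricted, it therefore passes from at most 3 to infinity within a window of bounded width around $p=n$.

**Scenario 3** *$p/n$ tends to a constant greater than one.*

The price has order $1+\sqrt\kappa/\log n$. It stays bounded if and only if $\kappa=O(\log^2n)$.

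**Scenario 4** *$p\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$.*

The price has order $\sqrt\kappa$, with constants depending on $\varepsilon$.

In Scenarios 2–4, suppose that $\kappa\Lambda^2\to\infty$, and take $\rho=C/(\sqrt\kappa\,\Lambda)$ in Theorem 2. The two classes $\{\Omega:\|A_j-\Omega\|\le\rho\|\Omega\|\}$, $j=1,2$, each admit an estimator whose relative error tends to zero uniformly. Their union admits none.

**Scenario 5** *$2n\le p=O(n)$, $\mathrm{tr}(\Sigma)=O(p)$ and $\|\Omega\|=O(1)$.*

Here $K=O(1)$, so the leading constant in (4) is $3+O(1/\log n)$. This covers both models for which Huang & Fryzlewicz (2019) found cross-validation inadequate. Their three-factor model has $\mathrm{tr}(\Sigma)\le4p$ and $\|\Omega\|\le1$. Their fractional Gaussian noise has unit variances and a spectral density bounded away from zero. In both models $\kappa(\Sigma)$ grows polynomially in $p$, but only through a small proportion of large eigenvalues.

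## 3 Choice of $(\lambda,\delta)$ in NOVELIST

The candidates in Theorem 2 were designed for the proof. We now show that the same price must be paid for a family used in practice.

Let $\hat\Sigma=n_1^{-1}\sum_{i\le n_1}X_iX_i^T$ be computed from the first $n_1$ observations. Let $\hat D=(\mathrm{diag}\,\hat\Sigma)^{1/2}$ and $\hat R=\hat D^{-1}\hat\Sigma\hat D^{-1}$. The NOVELIST estimator is
$$\hat\Sigma^N(\lambda,\delta)=\hat D\,\{(1-\delta)\hat R+\delta\,T(\hat R,\lambda)\}\,\hat D,$$
where $T$ applies a generalised thresholding operator at level $\lambda$ to the off-diagonal entries. For a set $\mathcal G$ of parameter values, let
$$r^N=\inf_{(\lambda,\delta)\in\mathcal G}\|\hat\Sigma^N(\lambda,\delta)^{-1}-\Omega\|,$$
with singular matrices omitted.

**Theorem 3** *There are absolute constants $c,C>0$ with the following property. Suppose that $n\ge m_0$, $2n\le p\le e^{cn}$, $n/2\le n_1\le n$ and $\kappa\Lambda^2\ge C$. Let $\mathcal G$ contain the points $(1,i/g)$, $i=1,\dots,g$, for some integer $g\ge\kappa$. Then, for every estimator $\hat\Omega$ based on all $n$ observations, there is a $\Sigma$ with $\kappa(\Sigma)\le\kappa$ such that*
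$$P\Big\{r^N\le\frac{C\|\Omega\|}{\sqrt\kappa\,\Lambda}\ \ \text{and}\ \ \|\hat\Omega-\Omega\|\ge\frac{\|\Omega\|}{16}\Big\}\ge0.4.\tag{8}$$

When $\kappa\Lambda^2\to\infty$, the oracle NOVELIST inverse thus has vanishing relative error on an event where the competing estimator does not. The proof uses only $\lambda=1$, so the result also holds for linear shrinkage of the correlation matrix towards the identity.

For the converse, let $n$ be even and sufficiently large, and let $p\ge2n$. Compute NOVELIST on the first half of the data, over a grid of $M$ points with $t\le\sqrt{n/2}$. Then apply the rule of Section 2.1 to the inverses, using the second half. Halving $n$ at most doubles $\Lambda$ and $K$. By Theorem 1, with probability at least $1-\alpha$, the selected inverse has error at most
$$\Big(3+C\Lambda\sqrt{K\|\Omega\|}\Big)\,r^N+C\|\Omega\|\sqrt{t/n}.\tag{9}$$
On grids for which both results apply, Theorem 3 with $n_1=n/2$ shows that the worst-case order $1+\sqrt\kappa\,\Lambda$ of this constant cannot be improved. In Scenario 5, the constant in (9) is $3+o(1)$.

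## 4 Discussion

The question in the Introduction has two answers. For the factor and long-memory models with $2n\le p=O(n)$, the oracle trained on half of the sample can be imitated within a factor close to 3, up to the remainder in (9). For general ill-conditioned matrices with $p>n$, no criterion can imitate the oracle, and (7) gives the order of the loss. The oracle error of a precision matrix estimator can therefore understate, by an unbounded factor, what any procedure is able to deliver.

The results have several limits. The upper bound assumes Gaussian data, and it compares with candidates trained on a separate sample. The lower bounds extend to any model containing the Gaussian one. We do not treat the window $|p-n|<m_0$, and we do not claim that the constant 3 or the remainder terms are optimal. The example behind Theorem 3 has unequal variances, so that theorem concerns the inverse covariance matrix rather than the inverse correlation matrix. Finally, we have not calibrated $C_0$ or studied the rule numerically.

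## 5 Appendix

### 5.1 Additional lemmas and proofs

We use the following standard facts. In (F1) and (F2), $G$ is an $a\times b$ standard Gaussian matrix.

**(F1)** Each of the events that the smallest singular value of $G$ is below $|\sqrt b-\sqrt a|-x$, and that $\|G\|>\sqrt a+\sqrt b+x$, has probability at most $e^{-x^2/2}$ (Davidson & Szarek, 2001). For positive-semidefinite $S$, the same bound holds for the event $\|GS^{1/2}\|>\sqrt{\mathrm{tr}\,S}+(\sqrt a+x)\|S\|^{1/2}$ (Halko et al., 2011, Section 10).

**(F2)** If $f=b-a\ge4$, then
$$E\,\mathrm{tr}(GG^T)^{-1}=\frac a{f-1},\qquad E\,\mathrm{tr}(GG^T)^{-2}=\frac{a(b-1)}{f(f-1)(f-3)}$$
(von Rosen, 1988). Also, $\lambda_{\min}(GG^T)\ge f^2/(4e^2b)$ with probability at least $1-2^{-f}$ (Halko et al., 2011, Proposition 10.4).

**(F3)** If $F$ is a smooth function of a standard Gaussian vector and $h\ge2$, then $\|F-EF\|_{L_h}\le C\sqrt h\,\big\|\,\|\nabla F\|\,\big\|_{L_h}$ (Pisier, 1986).

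**(F4)** The projection of a fixed unit vector in $\mathbb R^b$ onto a uniformly random $a$-dimensional subspace has squared length at most $4a/b$, with probability at least $1-e^{-0.8a}$ (Dasgupta & Gupta, 2003).

**(F5)** A convex combination of independent $\chi^2_a/a$ variables differs from 1 by more than $x\in(0,1]$ with probability at most $2e^{-cax^2}$ (Laurent & Massart, 2000).

**Lemma 1** *Let $j$ attain $r$. If $|\hat q_{ij}-v_{ij}^T\Omega v_{ij}|\le\xi$ for all $i\ne j$, then $\|A_{\hat\jmath}-\Omega\|\le3r+2\xi$.*

**Proof of Lemma 1:** We have $\mathrm{Err}(j)\le r+\xi$. If $\hat\jmath\ne j$, evaluating both candidates at $v_{\hat\jmath j}$ gives
$$\|A_{\hat\jmath}-A_j\|\le\mathrm{Err}(\hat\jmath)+\mathrm{Err}(j)\le2(r+\xi).$$
The triangle inequality completes the proof. ■

The next lemma is a deterministic equivalent of a familiar type; compare Knowles & Yin (2017) and Cheng & Montanari (2024). We need a relative error that is uniform in $S$, so we give a proof.

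**Lemma 2** *Let $Z$ be an $m\times d$ matrix with independent $\mathcal N(0,S)$ rows, where $S$ is positive-definite and $m\ge m_0$. Fix $z\ge4\,\mathrm{tr}\,S$, a subspace $E$ of dimension at most 3, and $1\le x\le2\sqrt m$. Put $R=(ZZ^T+zI)^{-1}$, $\nu=1/\mathrm{tr}\,R$ and $F(b)=b^TZ^TRZb$. With probability at least $1-e^{-x}$,*
$$|F(b)-F^\nu(b)|\le C\sqrt{x/m}\;F^\nu(b)\qquad\text{for all }b\in E.$$

**Proof of Lemma 2:** Take $S=\mathrm{diag}(s_i)$ and $Z=GS^{1/2}$, where $G$ has independent standard Gaussian columns $g_i$. Let $\tau=\mathrm{tr}\,R$, $\bar\tau=E\tau$, $\nu_0=1/\bar\tau$ and $h=x+2$. Jensen's inequality gives $m/(z+\mathrm{tr}\,S)\le\bar\tau\le m/z$, and hence $\nu_0\le2z/m$.

By eigenvalue interlacing, replacing one row of $Z$ changes $\tau$ by at most $1/z$. The bounded differences inequality then gives
$$\|\tau/\bar\tau-1\|_{L_h}\le C\sqrt{h/m}.\tag{10}$$
We also use the elementary bound
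$$\Big|\frac{s\tau'}{1+s\tau'}-\frac{s\bar\tau}{1+s\bar\tau}\Big|\le\Big|\frac{\tau'}{\bar\tau}-1\Big|\,\frac{s\bar\tau}{1+s\bar\tau},\qquad s,\tau'\ge0.\tag{11}$$
Fix $b$, and abbreviate $F=F(b)$ and $F_0=F^{\nu_0}(b)$.

*The mean.* The matrix $R$ is unchanged when $g_i$ changes sign, so $E\,g_i^TRg_j=0$ for $i\ne j$. Let $R_i=(ZZ^T-s_ig_ig_i^T+zI)^{-1}$ and $\tau_i=g_i^TR_ig_i$. The Sherman–Morrison formula gives
$$EF=\sum_ib_i^2\,E\frac{s_i\tau_i}{1+s_i\tau_i}.$$
Now $E|\tau_i-\mathrm{tr}\,R_i|\le\sqrt{2m}/z$ and $|\mathrm{tr}\,R_i-\tau|\le1/z$. Together with the bound $E|\tau/\bar\tau-1|\le C/\sqrt m$ and (11), this yields
$$|EF-F_0|\le CF_0/\sqrt m.\tag{12}$$

*An auxiliary norm.* Let
$$\Theta=\|S^{1/2}(Z^TZ+zI)^{-1}S^{1/2}\|=1/\lambda_{\min}(G^TG+zS^{-1}).$$
We always have $\Theta\le\|S\|/z\le1$. Split the coordinates into those with $s_i>z/m$, labelled 1, and the others, labelled 2. The first group has at most $m/4$ members. By (F1), with probability at least $1-2e^{-m/32}$, we have $\|G_1y_1\|\ge\sqrt m\|y_1\|/4$ for all $y_1$, and $\|G_2S_2^{1/2}\|\le2\sqrt z$.

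On this event, take any $y=(y_1,y_2)$ and put $Q^2=\|Gy\|^2+z\|S^{-1/2}y\|^2$. Then $\sqrt m\|y_2\|\le Q$, and
$$\sqrt m\,\|y_1\|/4\le\|Gy\|+\|G_2y_2\|\le3Q.$$
Hence $\Theta\le145/m$ on the event. Since $h\le3\sqrt m$, it follows that $\|\Theta\|_{L_h}\le C/m$.

*The fluctuations.* We have $F=\min_u\Phi(u)$, where $\Phi(u)=\|Z(b-u)\|^2/z+\|u\|^2$. Let $\hat u$ be the minimiser, and let $u_0=S(S+\nu_0I)^{-1}b$. Then
$$\|u_0\|^2+\|S^{1/2}(b-u_0)\|^2/\nu_0=F_0.$$
Consequently $\Phi_0=\Phi(u_0)$ is at most $F_0(1+2\chi^2_m/m)$, and $\|\Phi_0\|_{L_{2h}}\le CF_0$. Since $\Phi$ is quadratic,
$$(u_0-\hat u)^T(Z^TZ+zI)(u_0-\hat u)=z(\Phi_0-F)\le z\Phi_0.$$
Thus $\|S^{1/2}(b-\hat u)\|^2\le2\nu_0F_0+2\Theta z\Phi_0$. We also have $\|Z(b-\hat u)\|^2\le z\Phi_0$.

The gradient of $F$ with respect to $G$ is $2z^{-1}Z(b-\hat u)\{S^{1/2}(b-\hat u)\}^T$. Its squared Frobenius norm is therefore at most $16\Phi_0F_0/m+8\Theta\Phi_0^2$. Hölder's inequality, (F3) and (12) give
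$$\|F-F_0\|_{L_h}\le C\sqrt{h/m}\,F_0.\tag{13}$$

*Uniformity.* Choose a basis of $E$ that is orthonormal for the form $F^{\nu_0}$. Apply Markov's inequality to (10), and to (13) at the basis vectors and their pairwise sums. The total failure probability is at most $7e^{-h}\le e^{-x}$. By polarisation, $|F-F^{\nu_0}|\le C\sqrt{x/m}\,F^{\nu_0}$ on all of $E$. By (11), the same bound holds for $|F^\nu-F^{\nu_0}|$. For $m\ge m_0$, these two bounds imply the claim. ■

**Lemma 3** *Let $0<\nu_1<\dots<\nu_J\le\bar\nu$, with consecutive gaps at least $\bar\nu/(3J)$. Let $s_*>0$, and let $k\le J$ be odd. There is an admissible $\omega$ such that*
$$\max_{0\le s\le s_*}s\,\phi_\omega(s)\le\frac{\min(s_*,\bar\nu)}{k^2},\qquad\sum_l|\omega_l|\le\{96e\,(1+\bar\nu/s_*)\}^{k-1}.$$

**Proof of Lemma 3:** Taking every $\lfloor J/k\rfloor$-th node gives nodes $\mu_1<\dots<\mu_k$ with gaps at least $\bar\nu/(6k)$. Let $x_i=\sin^2(i\pi/k)$, and consider the Fejér polynomial $\psi(x)=\prod_{i=1}^{k-1}(1-x/x_i)$. It satisfies
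$$\psi(\sin^2\varphi)=\frac{\sin^2k\varphi}{k^2\sin^2\varphi},\qquad\prod_{i=1}^{k-1}x_i^{-1}=\frac{4^{k-1}}{k^2}.$$
In particular, $x\psi(x)\le k^{-2}$ on $[0,1]$. Put $y=s_*/(s_*+\bar\nu)$ and
$$P(s)=\prod_{i=1}^{k-1}\Big(1+\frac s{\bar\nu}-\frac s{\bar\nu yx_i}\Big),\qquad\phi(s)=\frac{P(s)}{\prod_{l=1}^k(1+s/\mu_l)}.$$
Because $k$ is odd and $x_i=x_{k-i}$, the polynomial $P$ is a square. Also $\phi(0)=1$. By partial fractions, $\phi=\phi_\omega$ for an admissible $\omega$, whose weight at the node $\mu_l$ is
$$P(-\mu_l)\prod_{i\ne l}\frac{\mu_i}{\mu_i-\mu_l}.$$

For $0\le s\le s_*$, the point $x=s/\{y(s+\bar\nu)\}$ lies in $[0,1]$, and $P(s)=(1+s/\bar\nu)^{k-1}\psi(x)$. Therefore
$$s\phi(s)\le\bar\nu y\,x\psi(x)\le\bar\nu y/k^2\le\min(s_*,\bar\nu)/k^2.$$

At $s=-\mu_l$, the $i$th factor of $P$ lies in $[0,2/(yx_i)]$, so $|P(-\mu_l)|\le(8/y)^{k-1}$. Finally,
$$\sum_{l=1}^k\prod_{i\ne l}\frac{\mu_i}{|\mu_i-\mu_l|}\le\sum_{l=1}^k\frac{(6k)^{k-1}}{(l-1)!\,(k-l)!}=12^{k-1}\frac{k^k}{k!}\le(12e)^{k-1}.$$
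Multiplying the last two bounds proves the lemma. ■

**Proof of Theorem 1:**

Let $j$ attain $r$. By Lemma 1, it suffices to bound the error of $\hat q_{ij}$ for each $i\ne j$, with failure probability at most $e^{-t}=\alpha/M$. Fix $i$, and write $v=v_{ij}$, $q=v^T\Omega v$ and $\hat q=\hat q_{ij}$.

If $p<n$, then $q/\hat q$ is distributed as $\chi^2_{m+1}/(m+1)$ (Muirhead, 1982, Theorem 3.2.12). By (F5), $|\hat q-q|\le Cq\sqrt{t/m}$ with the required probability. This proves (4) and (5), so assume from now on that $p>n$.

*Step 1: the reduced model.* The conditional covariance of $U^TX$ given $U_\perp^TX$ is $S=(U^T\Omega U)^{-1}$. Multiplication by $O^T$ removes the conditional mean. Thus, given $H$ and $\mathbf XU_\perp$, the $m$ rows of $Z$ are independent $\mathcal N(0,S)$. Moreover,
$$\|\Omega\|^{-1}I\preceq S\preceq U^T\Sigma U,\qquad S^{-1}\bar v=U^T\Omega v,\qquad\bar v^TS^{-1}\bar v=q.$$
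Let $f=(A_j-\Omega)v$, and define the point
$$w_*=U^TA_jv-(v^Tf)\bar v\in E.$$
Its error $\beta_*=w_*-S^{-1}\bar v$ equals $U^T\{f-(v^Tf)v\}$. The vector in braces is orthogonal to $v$ and has length at most $r$.

*Step 2: the good event.* Let $\zeta=\mathrm{tr}\,S$. By (F4) and (F5), with probability at least $1-3e^{-cm}$,
$$\|\beta_*\|^2\le4\theta r^2,\qquad\zeta/2\le\hat\zeta\le2\zeta.$$
Then $z_0$ is one of the three powers of two in $[4\zeta,32\zeta)$. For each of these values and each $l\le J$, apply Lemma 2 with $x=t+l+2$. If $C_0$ and then $m_0$ are large enough, we obtain
$$|F_l(b)-F^{\nu_l}(b)|\le\epsilon_lF^{\nu_l}(b),\qquad b\in E,\quad l\le J,\tag{14}$$
with $\epsilon_l\le Cm^{-1/4}\le1/2$. The total failure probability is at most
$$3e^{-cm}+3\sum_{l\ge1}e^{-t-l-2}\le e^{-t}.$$
We work on the complementary event.

Put $\bar\nu=3z_0/m$. Jensen's inequality gives $z_l/m\le\nu_l\le(z_l+\hat\zeta)/m\le\bar\nu$. With $R$ as in Lemma 2, the derivative of $z\mapsto1/\mathrm{tr}\,R$ is $\mathrm{tr}(R^2)/(\mathrm{tr}\,R)^2\ge1/m$. Consecutive nodes are therefore at least $\bar\nu/(3J)$ apart. Since $d/\|\Omega\|\le\zeta\le\min(\mathrm{tr}\,\Sigma,\,d\|S\|)$, we also have
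$$\nu_l\ge\frac8{\|\Omega\|},\qquad1+\frac{\bar\nu}{\|S\|}\le\frac{97d}m,\qquad\mu:=\min(\|S\|,\bar\nu)\le96K.\tag{15}$$

*Step 3: bounds on $\hat q$.* Take $w\in E$ and an admissible $\omega$. Write $\beta=w-S^{-1}\bar v$ and $b_l=\bar v+\nu_lw$. By (3) and (14), the value of (2) lies between
$$q-\beta^TS\phi_\omega(S)\beta-4\sum_l\epsilon_l|\omega_l|\frac{F^{\nu_l}(b_l)}{\nu_l}\qquad\text{and}\qquad q-\beta^TS\phi_\omega(S)\beta.$$
Since $\phi_\omega\ge0$, this shows that $0\le\hat q\le q$.

Next, $b_l=(S+\nu_lI)S^{-1}\bar v+\nu_l\beta$. Bounding the quadratic form at this sum by twice the sum of its two values, and using (15), gives
$$F^{\nu_l}(b_l)/\nu_l\le2/\nu_l+2q+2\mu\|\beta\|^2\le3\|\Omega\|+2\mu\|\beta\|^2.$$
Set $x=\theta Kr^2$ and take $w=w_*$, so that $\mu\|\beta_*\|^2\le Cx$. For every admissible $\omega$,
$$q-\hat q\le\|\beta_*\|^2\max_{0\le s\le\|S\|}s\phi_\omega(s)+C(\|\Omega\|+x)\sum_l\epsilon_l|\omega_l|.\tag{16}$$

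*Step 4: choice of weights.* For $\omega=(1,0,\dots,0)$, the right side of (16) is at most $C(x+\|\Omega\|\sqrt{t/m})$.

Now let $k$ be the largest odd integer not exceeding $1+(L-1)/128$, so that $cL\le k\le J$. Apply Lemma 3 with $s_*=\|S\|$. Since $96e\cdot97<2^{15}$ and $d/m\ge2$, the resulting weights satisfy
$$\sum_l|\omega_l|\le(d/m)^{16(k-1)}\le m^{1/8}.$$
The right side of (16) is then at most $C(x/L^2+\|\Omega\|m^{-1/8})$, because $L\le\log_2(2m)$. Altogether, Lemma 1 applies with
$$\xi=C\min\big\{\|\Omega\|,\ \ x+\|\Omega\|\sqrt{t/m},\ \ x/L^2+\|\Omega\|m^{-1/8}\big\}.\tag{17}$$

The third entry of (17) gives (5). To obtain (4), consider two cases.

- If $x\le\|\Omega\|m^{-1/16}$, then $x\le m^{-1/32}\sqrt{x\|\Omega\|}\le C\sqrt{x\|\Omega\|}/L$, and we use the second entry.
- Otherwise the third entry is at most $Cx/L^2$. Its geometric mean with the first entry is at most $C\sqrt{x\|\Omega\|}/L$.

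Since $\sqrt{x\|\Omega\|}/L=\Lambda\sqrt{K\|\Omega\|}\,r$, inequality (4) follows. ■

**Proof of Theorem 2:**

We construct two priors under which the data have almost the same law, but $\Omega_{11}$ differs. Matching two priors through an approximation problem is a standard strategy (Lepski et al., 1999; Kong & Valiant, 2018). Our priors are tilted so as to cancel a determinant in the likelihood, as in conjugate Bayesian analysis. This makes the relevant conditional laws exactly Gaussian.

*Step 1: the priors.* Let $a=\kappa/16$, $p'=p-1$ and $k=\lceil L\rceil$. Let $\eta\in(0,1]$ be chosen in Step 5, and let $\gamma=\Gamma/\theta^2$, where the absolute constant $\Gamma\ge2$ is chosen in Step 3. For $j=1,\dots,k$, define
$$g_j=\frac{\gamma k^2}{j^2},\qquad\gamma_j=g_j-1\ge\frac\gamma2,\qquad\ell_j=\prod_{i\ne j}\frac{g_j}{g_j-g_i}=\prod_{i\ne j}\frac{i^2}{i^2-j^2}.$$
Then
$$|\ell_j|=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2.$$
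Put $f_j(w)=(1-w)/(1+\gamma_jw)$, which equals $1/(1+g_js)$ at $s=w/(1-w)$. Partial fractions in $s$ give $\prod_jf_j=\sum_j\ell_jf_j$ and $\sum_j\ell_j=1$. Hence
$$1-\sum_{j=1}^k\frac{\ell_jg_jw}{1+\gamma_jw}=\prod_{j=1}^kf_j(w).\tag{18}$$

Draw $u=(u_1,\dots,u_k)$, with $u_j\in\mathbb R^{p'}$, from the density proportional to
$$\det(I+\Xi)^{-n/2}\exp\Big(-\frac{p'}2\sum_j\|u_j\|^2\Big),\qquad\Xi=\sum_j\gamma_ju_ju_j^T.$$
For $h\in\{0,1\}$, define
$$\sigma_h^2=\frac{1+h\eta}a,\qquad b_{hj}^2=\frac{\eta g_j}a\Big\{2+\frac{(-1)^h\ell_j}2\Big\},\qquad\beta_h=\sum_jb_{hj}u_j.$$
Note that $\eta g_j/a\le b_{hj}^2\le3\eta g_j/a$.

Given $u$ and $h$, let $\mathbf X=(y,Y)$. Here the rows of $Y$ are independent $\mathcal N(0,(I+\Xi)^{-1})$, and $y=Y\beta_h+\sigma_h\varepsilon$ for an independent standard Gaussian vector $\varepsilon$. The precision matrix is
$$\Omega_h=\begin{pmatrix}\sigma_h^{-2}&-\sigma_h^{-2}\beta_h^T\\-\sigma_h^{-2}\beta_h&\ I+\Xi+\sigma_h^{-2}\beta_h\beta_h^T\end{pmatrix}.$$
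The two candidates are $A^{(h)}=\mathrm{diag}(\sigma_h^{-2},1,\dots,1)$.

The joint law of $(u,Y)$ does not depend on $h$, and the determinants cancel in its density. Given $Y$, the $u_j$ are therefore independent, with
$$u_j\mid Y\sim\mathcal N\big(0,(p'I+\gamma_jY^TY)^{-1}\big).\tag{19}$$
Let $W=YY^T/p'$. It follows that $y\mid Y\sim\mathcal N(0,V_h)$, where
$$V_h=\sigma_h^2I+\sum_jb_{hj}^2\,W(I+\gamma_jW)^{-1}.$$
By (18),
$$V_1-V_0=\frac\eta a\prod_jf_j(W).\tag{20}$$

*Step 2: the spectrum of $W$.* Given $u$, write $Y=G(I+\Xi)^{-1/2}$ with $G$ standard Gaussian. Since $\Xi$ has rank $k$,
$$G_0G_0^T\preceq YY^T\preceq GG^T,$$
where $G_0$ is an $n\times(p'-k)$ standard Gaussian matrix. For $m\ge m_0$ we have $k\le n$ and $p'-k-n\ge(p-n)/2\ge\theta p/4$. By (F2),
$$E\,\mathrm{tr}\,W^{-1}\le Cn/\theta,\qquad E\,\mathrm{tr}\,W^{-2}\le Cn/\theta^3.\tag{21}$$
Note also that $n\theta\le2m$. By (F1), (F2) and Markov's inequality, the event
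$$\mathcal E=\Big\{\lambda_{\min}(W)\ge c\theta^2,\quad\|W-I\|\le8\sqrt{n/p'},\quad\theta^4\,\mathrm{tr}\,W^{-2}\le Cm\Big\}$$
has probability at least $0.99$. None of these constants depends on $\Gamma$.

*Step 3: the laws of the data are close.* On $\mathcal E$, every eigenvalue $w$ of $W$ satisfies
$$|f_j(w)|\le\frac{16\sqrt{n/p'}}{\gamma w}.$$
Take $\Gamma$ so large that $\gamma w\ge32$ on $\mathcal E$. Then $f_j(w)^2\le n/(4p')\le m/d$. Use this bound for $k-1$ of the factors, and the displayed bound for the remaining one. Since $(m/d)^{k-1}\le1/m$,
$$\Big\|\prod_jf_j(W)\Big\|_F^2\le\frac{256\,\mathrm{tr}\,W^{-2}}{m\gamma^2}\le\frac C{\Gamma^2}.$$

The matrices $V_0$ and $V_1$ commute, and $V_0\succeq I/a$. By (20), the eigenvalues $1+x_i$ of $V_0^{-1}V_1$ satisfy $|x_i|\le1/2$ and $\sum_ix_i^2\le C/\Gamma^2$. The conditional Kullback–Leibler divergence is
$$\frac12\sum_i\{x_i-\log(1+x_i)\}\le C/\Gamma^2.$$
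Fix $\Gamma$ so large that, by Pinsker's inequality, the conditional total variation distance is at most $0.01$ on $\mathcal E$. The two marginal laws of $\mathbf X$ are then within $0.02$ in total variation.

*Step 4: the size of the perturbations.* By (19) and (21),
$$E\|u_j\|^2=\frac{p'-n+E\,\mathrm{tr}(I+\gamma_jW)^{-1}}{p'}\le\theta+\frac{2E\,\mathrm{tr}\,W^{-1}}{p'\gamma}\le C\theta.$$
Also $\sum_jg_j\le2\gamma k^2$, and $\gamma k^2\theta\le C\Lambda^{-2}$. Given $Y$, the $u_j$ are independent and centred. Therefore
$$E\,\mathrm{tr}\,\Xi\le C\Lambda^{-2},\qquad E\|\beta_h\|^2=\sum_jb_{hj}^2E\|u_j\|^2\le C\Lambda^{-2}\eta/a.$$
By Markov's inequality, there is an absolute constant $C_1\ge1$ such that, with $B=C_1\Lambda^{-2}\ge1$ and with probability at least $0.99$,
$$\|\Xi\|\le B,\qquad\max_h\|\beta_h\|^2\le\eta B/a.\tag{22}$$
Call such values of $u$ *good*.

Suppose that $u$ is good and $B\le\eta a$. Then $\|\beta_h\|\le1$, and
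$$a/2\le\|\Omega_h\|\le4a,\qquad\|\Omega_h^{-1}\|\le1+\|\beta_h\|^2+\sigma_h^2\le4.$$
The condition number is thus at most $16a=\kappa$. Moreover,
$$\|A^{(h)}-\Omega_h\|\le\sqrt{\eta aB}+\eta B+B\le3\sqrt{\eta aB}\le6\sqrt{\eta B/a}\;\|\Omega_h\|.\tag{23}$$

*Step 5: conclusion.* Choose $\eta=\min\{1,\rho^2a/(36B)\}$. If the constant $C$ in the theorem is at least $96C_1$, then $\rho a\ge6B$, which implies $B\le\eta a$. By (23), $r\le\rho\|\Omega_h\|$ for every good $u$.

Let $h$ be uniform on $\{0,1\}$. Guess $h$ by choosing the value for which $\sigma_h^{-2}$ is nearer to $\hat\Omega_{11}$. By Step 3, the guess is wrong with probability at least $0.49$. Since $\sigma_0^{-2}-\sigma_1^{-2}\ge\eta a/2$, a wrong guess and a good $u$ together imply
$$\|\hat\Omega-\Omega_h\|\ge\eta a/4\ge\eta\|\Omega_h\|/16.$$
Their joint probability is at least $0.48$. Hence (6) holds conditionally on some $h$ and some good $u$. ■

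**Proof of Corollary 1:**

The upper bound is (4) with $\alpha=1/3$, since $C\sqrt{t/m}\le1/32$ for $m\ge m_0$.

The lower bound is trivial when $\sqrt\kappa\,\Lambda$ is below an absolute constant, because $\mathcal P\ge1$. Otherwise, apply Theorem 2 with $\rho=C_2/(\sqrt\kappa\,\Lambda)$, repeating candidates if $M>2$. Here $C_2$ is an absolute constant so large that the minimum in (6) equals one. The event in (6) must intersect any event of probability $2/3$. An oracle inequality with constant $x$ therefore forces $1/16\le x\rho+1/32$, that is, $x\ge1/(32\rho)$. ■

**Proof of Theorem 3:**

Use the preceding construction with $\eta=1$. Here $\theta=1$, and the hypothesis on $\kappa\Lambda^2$ ensures that $B\le a$. We first show that, under either prior, with probability at least $0.97$, the vector $u$ is good, $\mathcal E$ holds, and
$$\tfrac14\le\hat\sigma_{ii}\le2\quad(i\ge2),\qquad\sigma_h^2\le\hat\sigma_{11}\le6B/a.\tag{24}$$

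The prior is rotation invariant, so the span of $u_1,\dots,u_k$ is a uniformly random subspace. Let $\Pi$ be the projection onto it. Each diagonal entry of $\Pi$ has a $\mathrm{Beta}(k/2,(p'-k)/2)$ law, with second moment at most $3k^2/p'^2$. All these entries are thus at most $1/2$, except with probability $12k^2/p'$. Since $I-\Pi\preceq(I+\Xi)^{-1}\preceq I$, the variances of the last $p'$ variables then lie in $[1/2,1]$. The first part of (24) follows from (F5) and $\log p\le cn$.

For good $u$, the first variable has variance at most $\sigma_h^2+\|\beta_h\|^2\le3B/a$. By (F5), this gives the upper bound on $\hat\sigma_{11}$. For the lower bound, recall that $b_{hk}^2\ge\gamma/a$ and that $\gamma\lambda_{\min}(W)\ge1$ on $\mathcal E$. Hence, on $\mathcal E$,
$$V_h\succeq\{\sigma_h^2+1/(2a)\}I\succeq\tfrac54\sigma_h^2I,$$
and we apply (F5) conditionally on $Y$. For large $n$ and small $c$, the exceptional probabilities in these two paragraphs sum to less than $0.01$, which proves the claim. We work on the resulting event.

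Since $T(\hat R,1)=I$, we have $\hat\Sigma^N(1,\delta)=(1-\delta)\hat\Sigma+\delta\hat D^2$. For $0<\delta\le1$, denote its inverse by $P_\delta$. Let $y_*$ and $Y_*$ consist of the first $n_1$ rows of $y$ and $Y$. By the Schur complement formula, $1/(P_\delta)_{11}$ equals
$$\varphi(\delta)=\min_{x\in\mathbb R^{p'}}\Big\{(1-\delta)\frac{\|y_*-Y_*x\|^2}{n_1}+\delta\Big(\hat\sigma_{11}+\sum_{i=1}^{p'}\hat\sigma_{i+1,i+1}x_i^2\Big)\Big\}.$$
The function $\varphi$ is concave on $[0,1]$, and $\varphi(1)=\hat\sigma_{11}\ge\sigma_h^2$.

On $\mathcal E$ we have $Y_*Y_*^T\succeq cp'I$. The minimum-norm solution of $Y_*x=y_*$ therefore satisfies $\|x\|^2\le C\hat\sigma_{11}$. Substituting this solution and using (24) gives
$$\varphi(0)=0,\qquad\varphi(\delta)\le CB\delta/a.\tag{25}$$

Let $\delta$ be the smallest of the points $i/g$ at which $\varphi(\delta)\ge\sigma_h^2$. By (25), $\delta\ge c/B$. By concavity,
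$$\varphi(\delta)-\sigma_h^2\le\varphi(1/g)\le CB/(ag).$$
Since $\sigma_h^2\ge1/a$ and $g\ge a$, it follows that
$$0\le\sigma_h^{-2}-(P_\delta)_{11}\le CB.$$

Next, $P_\delta\preceq\delta^{-1}\hat D^{-2}$, so the lower right $p'\times p'$ block of $P_\delta$ has norm at most $4/\delta\le CB$. Because $P_\delta$ is positive-definite and $(P_\delta)_{11}\le a$, the remainder of its first column has length at most $C\sqrt{aB}$. Therefore $\|P_\delta-A^{(h)}\|\le C\sqrt{aB}$. Combining this with (23),
$$r^N\le C\sqrt{aB}\le\frac{C\|\Omega_h\|}{\sqrt\kappa\,\Lambda}.$$

The guess in Step 5 of the preceding proof is wrong with probability at least $0.49$. With probability at least $0.46$, therefore, $u$ is good and both inequalities in (8) hold. Conditioning on a suitable $h$ and a suitable good $u$ completes the proof. ■

## References

BICKEL, P. & LEVINA, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* **36**, 2577–2604.

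BOILEAU, P., HEJAZI, N. S., VAN DER LAAN, M. J. & DUDOIT, S. (2023). Cross-validated loss-based covariance matrix estimator selection in high dimensions. *Journal of Computational and Graphical Statistics* **32**, 601–612.

BOUSQUET, O., KANE, D. & MORAN, S. (2019). The optimal approximation factor in density estimation. *Conference on Learning Theory*.

CAI, T. T., LIU, W. & ZHOU, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Annals of Statistics* **44**, 455–488.

CHENG, C. & MONTANARI, A. (2024). Dimension free ridge regression. *Annals of Statistics* **52**, 2879–2912.

DASGUPTA, S. & GUPTA, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* **22**, 60–65.

DAVIDSON, K. R. & SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

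DEVROYE, L. & LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.

FAN, J., LIAO, Y. & MINCHEVA, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society Series B* **75**, 603–680.

FANG, Y., WANG, B. & FENG, Y. (2016). Tuning-parameter selection in regularized estimations of large covariance matrices. *Journal of Statistical Computation and Simulation* **86**, 494–509.

FRIEDMAN, J., HASTIE, T. & TIBSHIRANI, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* **9**, 432–441.

HALKO, N., MARTINSSON, P. G. & TROPP, J. A. (2011). Finding structure with randomness. *SIAM Review* **53**, 217–288.

HONG, S., LI, W. & PAN, G. (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

HUANG, H.-H., ING, C.-K. & TSAY, R. S. (2026). Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm. arXiv:2612.19313.

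HUANG, N. & FRYZLEWICZ, P. (2019). NOVELIST estimator of large correlation and covariance matrices and their inverses. *TEST* **28**, 694–727.

KALE, S., SHAEIRI, A. & TALWAR, K. (2026). Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.

KNOWLES, A. & YIN, J. (2017). Anisotropic local laws for random matrices. *Probability Theory and Related Fields* **169**, 257–352.

KONG, W. & VALIANT, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* **31**; arXiv:1805.01626.

LAURENT, B. & MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* **28**, 1302–1338.

LEDOIT, O. & WOLF, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *Journal of Multivariate Analysis* **88**, 365–411.

LEPSKI, O., NEMIROVSKI, A. & SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**, 221–253.

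LIU, Y. & REN, Z. (2020). Minimax estimation of large precision matrices with bandable Cholesky factor. *Annals of Statistics* **48**, 2428–2454.

LU, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

MAHALANABIS, S. & ŠTEFANKOVIČ, D. (2008). Density estimation in linear time. *Conference on Learning Theory*.

MUIRHEAD, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.

PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics **1206**, 167–241. Springer.

VERZELEN, N. & GASSIAT, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–3710.

VON ROSEN, D. (1988). Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics* **15**, 97–109.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* **13**, 768–774.
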